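\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\F}{\mathbb F}

\title{Average consensus with resilience, privacy and guaranteed accuracy can require exponential communication in broadcast networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what it costs to make average consensus private, resilient to $f$ faulty agents, and accurate in every run, when agents communicate by broadcasting to their neighbors and privacy is information-theoretic. We show that the cost can be exponential in $f$. For every $f$ divisible by four, $q\ge2$ and $0<\varepsilon\le 1/2$, we construct an undirected network with $n=O(f^3q/\varepsilon)$ agents, a fraction at least $1-\varepsilon$ of which are protected: a coalition of $f$ agents should learn only the sum of their states. On this network the problem has an exact and perfectly private solution. However, every perfectly private protocol whose error is always below $(1-\varepsilon)/2$, for states in $[0,1]$, transmits at least $q^{f/4}$ bits. A linear protocol with real messages and this accuracy needs $q^{f/4}-1$ noise samples, even if it only has to hide the difference between two fixed state vectors. On the same network, polynomially many bits suffice if one gives up privacy, gives up resilience, or lets the guarantees fail with probability $2^{-n}$. For $q\ge f$ and fixed $\varepsilon$, the lower bound is $n^{\Omega(f)}$. This is optimal up to the constant in the exponent: for states of fixed precision, $n^{f+O(1)}$ bits suffice on every known network where the problem is solvable and more than $3f$ agents are protected.
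\end{abstract}

\section{Introduction}

Computing an average over a network is a basic step in sensor fusion, load balancing and distributed optimization. The numbers being averaged are often confidential, and some participants may be broken or hostile. Each difficulty is well understood separately. Much less is known about the price of handling both.

\textbf{Privacy} is commonly obtained by injecting noise. Differential privacy rules out convergence to the exact average~\cite{NTC}, whereas noise that cancels over time or across neighbors preserves it~\cite{MH,MM,GKC}. When each message reaches all neighbors of its sender, secrecy depends on which broadcasts a coalition fails to overhear. Franklin and Yung~\cite{FY} characterized private communication in this setting against passive coalitions.

\textbf{Resilience} can be obtained by discarding extreme values~\cite{LZKS}, which in general loses the average. Methods that retain it identify or correct the faults, either through the observability of linear iterations~\cite{SH,PBB} or through checks among neighbors~\cite{YI}. In a known $(2f+1)$-connected network, voting over disjoint paths~\cite{Dolev} already gives a solution of polynomial cost, but discloses all initial states.

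Ramos, Silvestre, Teixeira and Pequito~\cite{RSTP} seek both properties with no loss of accuracy. Their agents run one noisy linear iteration for each set of at most $f$ excluded agents, and then select one of the results. The augmented state thus has on the order of $n^f$ entries. They argue that the properties need not be traded against each other, provided that one pays for the extra computation and communication. Their protocol in fact leaks the initial states when its entries are compared (Section~\ref{sec:examples}), but their work raises a question about all protocols. Where privacy, resilience and accuracy are compatible, is a cost like $n^f$ necessary?

With private point-to-point links it is not. Perfectly secure message transmission~\cite{DDWY} and multiparty computation~\cite{BGW} give an error-free solution of polynomial cost on every $(2f+1)$-connected network with $n>3f$. For broadcasting agents, Franklin and Wright~\cite{FW} and Wang and Desmedt~\cite{WD} studied secure transmission along paths with disjoint neighborhoods. Renault and Tomala~\cite{RT} and Yang and Desmedt~\cite{YD} gave feasibility conditions for general graphs. These conditions say when secure communication is possible, and we know of no superpolynomial lower bound on its cost. In a related direction, Mizrahi and Wattenhofer~\cite{MW} showed that forbidding errors can increase the cost of Byzantine broadcast against general adversary structures by a polynomial factor.

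The \textbf{main contribution} of this work is a proof that a cost exponential in $f$ is unavoidable on some broadcast networks. We build networks in which all but an $\varepsilon$ fraction of the agents can be protected, together with $q^{f/4}$ coalitions and two state vectors that have the same average. Let a uniform bit $b$ select one of the vectors, and let $\Pi$ be the transcript of the resulting fault-free run. If a protocol with discrete transcripts always has error below $(1-\varepsilon)/2$ in the presence of $f$ faulty agents, then
\[
H(\Pi)\ \ge\ \sum_{\cC} H\bigl(b\mid\text{the broadcasts heard by }\cC\bigr),
\]
where $H$ is entropy and the sum is over these coalitions (Theorem~\ref{th:main}). In other words, the uncertainty of each coalition must be paid for separately. The protocol may be nonlinear and interactive, and the accuracy required is barely better than that of the constant answer $1/2$.

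We also prove versions for linear protocols and for protocols with a small failure probability (Theorems~\ref{th:main} and~\ref{th:delta}). Finally, we combine the enumeration of subnetworks in~\cite{RSTP} with standard cryptographic tools to obtain an upper bound of $n^{f+O(1)}$ bits, for states of fixed precision and more than $3f$ protected agents (Theorem~\ref{th:upper}).

\section{Problem statement}

Let $\cG=(\cV,\mathcal E)$ be an undirected network of $n$ agents. We write $\cN[u]$ for the set consisting of $u$ and its neighbors, and $\cN[\cC]=\bigcup_{u\in\cC}\cN[u]$. Agent $u$ \emph{hears} the agents in $\cN[u]$. It has an initial state $x_u\in\{0,1/K,\dots,1\}$, where $K\ge1$ is an integer, and a private noise $\eta_u$. The noises are independent. At time $k$ the agent broadcasts
\begin{equation}\label{eq:rule}
\pi_u^{(k)}=\varphi_u^{(k)}\Bigl(x_u,\eta_u,\bigl(\pi_w^{(j)}\bigr)_{w\in\cN[u],\,j<k}\Bigr).
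\end{equation}
The horizon may be finite or infinite. Let $\pi_u$ be the sequence of all broadcasts of $u$. We call $\pi=(\pi_u)_{u\in\cV}$ the \emph{transcript} and write $\pi_{\cS}$ for its restriction to a set $\cS$ of agents. The output of $u$ is $y_u=\psi_u(x_u,\eta_u,\pi_{\cN[u]})$. A \emph{protocol} is any choice of the Borel maps $\varphi_u^{(k)}$ and $\psi_u$. In~\cite{RSTP}, the maps $\varphi_u^{(k)}$ are linear and $\psi_u$ is the limit of the selected state.

\begin{assumption}
Communication is synchronous. Each broadcast, including that of a faulty agent, reaches all neighbors unchanged, and they know its sender. Non-faulty agents have no other channels and share no secrets in advance.
\end{assumption}

\begin{assumption}
An unknown set $\cF$ of at most $f$ agents is faulty, where $f\ge1$. These agents may broadcast anything. All agents know $\cG$, $f$ and a set $\cP\subseteq\cV$ of \emph{protected} agents.
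\end{assumption}

Knowledge of $\cG$ only strengthens the lower bounds. The protocols of Section~\ref{sec:upper} use it.

A \emph{run} with faulty set $\cF$ consists of a transcript, and of states and noises for the agents outside $\cF$, such that~\eqref{eq:rule} holds for every $u\notin\cF$. We consider the following goals.

\begin{enumerate}
\item[(i)] A protocol is \emph{exact} if, in every run with $|\cF|\le f$, the non-faulty agents output a common value $y$ with
\begin{equation}\label{eq:exact}
0\le ny-\sum_{u\notin\cF}x_u\le|\cF|.
\end{equation}
\item[(ii)] It is \emph{$\alpha$-accurate} if, in every run with $|\cF|\le f$, each non-faulty output differs by less than $\alpha$ from the average of the non-faulty states.
\item[(iii)] It is \emph{perfectly private} if the following holds for every coalition $\cC$ with $|\cC|\le f$. Let $x$ and $x'$ have the same sum and agree outside $\cP\setminus\cC$. Let the agents outside $\cC$ obey~\eqref{eq:rule}, and let $\cC$ follow any strategy based on its \emph{view}, which consists of its states, its noises and $\pi_{\cN[\cC]}$. Then the view has the same distribution under $x$ and $x'$.
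\end{enumerate}

A protocol \emph{costs} at most $\beta$ bits if it has at most $2^\beta$ fault-free transcripts. This holds, in particular, if its messages have prescribed lengths that add up to $\beta$. Logarithms and entropies are in base two.

\begin{remark}
Without faults, \eqref{eq:exact} gives the true average. The slack $|\cF|$ is unavoidable, since a faulty agent that obeys~\eqref{eq:rule} from a false initial state cannot be recognized. An exact protocol is $\alpha$-accurate for every $\alpha>f/n$.
\end{remark}

\section{The cost of resilience and privacy with guaranteed accuracy}

The argument has three building blocks. We first design a network with many coalitions, arranged in a linear order. We then show that a certain arrangement of fault-free transcripts, called a ladder, yields an attack. Finally, we show that a private protocol with few transcripts must contain a ladder. The last subsection gives the upper bounds.

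\subsection{Splicing runs}

We use the following form of the indistinguishability argument of~\cite{Dolev,FLM}.

\begin{lemma}\label{lem:splice}
Let $\cF\subseteq\cV$, and assign a fault-free run to each agent outside $\cF$. Suppose that, for each $w\in\cV$, the runs assigned to the agents of $\cN[w]\setminus\cF$ agree on the broadcasts of $w$. Then there is a run with faulty set $\cF$ in which each $u\notin\cF$ has the same state and noise, and hears the same broadcasts, as in its assigned run.
\end{lemma}

\begin{proof}
Let $\pi_w$ be the common sequence of broadcasts of $w$, chosen arbitrarily if $\cN[w]\subseteq\cF$. For $u\notin\cF$, the restriction $\pi_{\cN[u]}$ is that of the run assigned to $u$. Hence~\eqref{eq:rule} holds for $u$.
\end{proof}

Given $\cC,\cS\subseteq\cV$, call two agents $u,u'$ \emph{$(\cC,\cS)$-linked} if there are agents $u=u_0,\dots,u_l=u'$ outside $\cS$ and agents $w_1,\dots,w_l\notin\cN[\cC]$ such that $u_{j-1}$ and $u_j$ both hear $w_j$. The agents $w_j$ may belong to $\cS$. We call $(\cG,\cP)$ \emph{admissible} if
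\begin{enumerate}
\item[(A1)] $\cG$ is $(2f+1)$-connected, and
\item[(A2)] whenever $|\cC|,|\cS|\le f$, any two agents of $\cP\setminus(\cC\cup\cS)$ are $(\cC,\cS)$-linked.
\end{enumerate}
Conditions of this kind go back to~\cite{FY,YD}. Theorem~\ref{th:upper} shows that they characterize solvability when $|\cP|>3f$.

\subsection{Design of the network}\label{sec:network}

Fix integers $m\ge1$ and $q\ge2$, and a number $0<\varepsilon\le1/2$. Put
\[
f=4m,\qquad M=q^m,\qquad \alpha=\frac{1-\varepsilon}{2},\qquad n_0=25f^3q,
\]
and write $[q]=\{1,\dots,q\}$. By Bertrand's postulate, choose a prime $p$ with $n_0/\varepsilon\le p^2\le4n_0/\varepsilon$. Then $p\ge20f$. Below, $s,t\in\{0,1\}$ are \emph{sides}, $i\in[m]$ is a \emph{level}, and $c,d\in[q]$.

\paragraph{Protected agents.}
The set $\cP$ is the union of two disjoint copies $\cP_0,\cP_1$ of $\F_p^2$. For $u=(\xi,\zeta)$, define within the same copy
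\[
\Gamma(u)=\{(\xi',\xi\xi'-\zeta):\xi'\in\F_p\},
\]
and join $u$ to each agent of $\Gamma(u)\setminus\{u\}$. This is an affine version of the polarity graph of~\cite{ERS}. The relation $w\in\Gamma(u)$ is symmetric. Each $\Gamma(u)$ has exactly one agent with any given first coordinate, and $|\Gamma(u)\cap\Gamma(u')|\le1$ for $u\ne u'$.

\paragraph{Core.}
The following agents form a clique, called the \emph{core}:
\begin{itemize}
\item \emph{hubs} $h_{s,i}$, all distinct except that $h_{0,m}=h_{1,m}$;
\item \emph{relays} $v_{s,i,c}$, and \emph{spares} $z_1,\dots,z_{2m}$;
\item \emph{listeners} $\ell_{s,i,d}$ and $\bar\ell_{s,i,d}$;
\item the \emph{ports} and \emph{witnesses} introduced below.
\end{itemize}
We set $v_{s,i,0}=h_{s,i}$, and we let the symbol $h_{s,0}$ stand for the set $\cP_s$. Each level has four \emph{groups} of $q$ listeners, namely $(\ell_{s,i,d})_d$ and $(\bar\ell_{s,i,d})_d$ for $s=0,1$. For each ordered pair $g,g'$ of groups of the same level, possibly equal, and each $c$, put
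\[
Q(g,g',c)=\{g_c\}\cup\{g'_d:d\ne c\}.
\]

\paragraph{Beacons.}
The remaining agents are \emph{beacons}. A beacon is adjacent exactly to its two \emph{ends}, to the listeners listed below, and to $2f+1$ witnesses of its own.
\begin{center}
\begin{tabular}{lll}
\hline
Beacon & Ends & Listeners\\
\hline
chain $(s,i,c)$ & $v_{s,i,c-1}$ and $v_{s,i,c}$ & none\\
entry $(s,i,c)$ & $h_{s,i-1}$ and $v_{s,i,c-1}$ & $\ell_{s,i,d}$ with $d>c$\\
tap $(t,s,i,c)$ & $\cP_t$ and $v_{s,i,c}$ & $\bar\ell_{t,i,d}$ with $d\ne c$\\
spare $(t,j)$, $j\in[2m]$ & $\cP_t$ and $z_j$ & none\\
guard $(g,g',c)$, in $2f+1$ copies & $\cP_0$ and $\cP_1$ & $Q(g,g',c)$\\
\hline
\end{tabular}
\end{center}
An end listed as $\cP_t$ is an agent of $\cP_t$ used for no other beacon. It is called a port and belongs to the core. All ports are chosen with first coordinate in $\{0,\dots,\lfloor p/8\rfloor-1\}$.

There are $8mq+4m+16mq(2f+1)\le154m^2q$ beacons. Since $p\lfloor p/8\rfloor\ge p^2/16\ge200m^3q$, there is room for the ports. The number of agents outside $\cP$ is at most $154m^2q(2f+2)+8mq\le n_0$. Therefore
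\begin{equation}\label{eq:size}
n\le225f^3q/\varepsilon,\qquad|\cP|\ge(1-\varepsilon)n,\qquad|\cP|>3f.
\end{equation}

\paragraph{Coalitions and faulty sets.}
For $\sigma\in[q]^m$, define two sets of $f$ agents:
\begin{align*}
\cC_\sigma&=\{\ell_{s,i,\sigma_i},\ \bar\ell_{s,i,\sigma_i}:s\in\{0,1\},\ i\in[m]\},\\
\cF_\sigma&=\{v_{s,i,\sigma_i}:s\in\{0,1\},\ i\in[m]\}\cup\{z_1,\dots,z_{2m}\}.
\end{align*}
The coalition $\cC_\sigma$ hears exactly the core, all guards, the entry beacons $(s,i,c)$ with $c<\sigma_i$, and the taps $(t,s,i,c)$ with $c\ne\sigma_i$.

\begin{lemma}\label{lem:admissible}
The pair $(\cG,\cP)$ just constructed is admissible.
\end{lemma}

\begin{proof}
Write $\Gamma(W)=\bigcup_{w\in W}\Gamma(w)$. Let $u,u'\in\cP_s$, and let $W\subseteq\Gamma(u)$ and $W'\subseteq\Gamma(u')$ each have at least $3p/4$ elements. The sets $\Gamma(w)\setminus\{u\}$, for $w\in W$, are disjoint and have size $p-1$. The same holds for $u'$ and $W'$. Thus
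\begin{equation}\label{eq:expand}
|\Gamma(W)\cap\Gamma(W')|\ge\tfrac32p(p-1)-p^2>2f.
\end{equation}

To prove (A1), delete a set $X$ of at most $2f$ agents. For $u,u'\in\cP_s\setminus X$, apply~\eqref{eq:expand} to $\Gamma(u)\setminus X$ and $\Gamma(u')\setminus X$. This gives a walk of length at most four from $u$ to $u'$ that avoids $X$. Each $\cP_s$ retains a port, each remaining beacon retains a witness, and what remains of the core is a clique. So the network stays connected.

To prove (A2), fix $\cC$ and $\cS$, and let $u\in\cP_s\setminus(\cC\cup\cS)$. At most $p/8$ agents of $\Gamma(u)$ are ports. Any other agent of $\Gamma(u)$ is heard by $\cC$ only if it lies in $\cC$, or in $\Gamma(a)$ for some $a\in\cC\cap\cP_s$. Since $u\notin\cC$, there are at most $2f$ such agents. Hence $|\Gamma(u)\setminus\cN[\cC]|\ge3p/4$. By~\eqref{eq:expand}, any two agents of $\cP_s\setminus(\cC\cup\cS)$ are linked through an agent outside $\cS$. It remains to link the two sides.

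Suppose that $\cC$ misses some set $Q=Q(g,g',c)$. As $w$ ranges over the $2f+1$ corresponding guards, the sets $\cN[w]\setminus Q$ are disjoint, so one of them avoids $\cC\cup\cS$. That guard is not heard by $\cC$, and it links its two ports.

Otherwise, $\cC$ meets every $Q(g,g',c)$. Taking $g=g'$ shows that it meets all $f$ groups, so it consists of one listener from each. If $g'_c\in\cC$, then $\cC$ can meet $Q(g,g',c)$ only in $g_c$. The four indices of each level therefore agree, and $\cC=\cC_\sigma$ for some $\sigma$. Now there are $f+1$ disjoint sequences of agents from a port of $\cP_0$ to a port of $\cP_1$, in which consecutive agents share a beacon not heard by $\cC_\sigma$:
\begin{itemize}
\item one through each of the $2m$ spares;
\item one through each of the $2m$ relays $v_{s,i,\sigma_i}$, using its two taps;
\item one through all hubs. On side $s$ it passes from $h_{s,i-1}$ to $v_{s,i,\sigma_i-1}$ by the entry beacon $(s,i,\sigma_i)$, and then descends by chain beacons to $v_{s,i,0}=h_{s,i}$. Its two halves meet at $h_{0,m}=h_{1,m}$.
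\end{itemize}
One of these sequences avoids $\cS$.
\end{proof}

\subsection{Design of the attack}

The set $\cF_\sigma$ blocks all the sequences above except the one through the hubs. We will use that sequence to join two incompatible runs, changing the run a little at each level.

Order $[q]^m$ by declaring $\sigma<\tau$ if $\sigma_i<\tau_i$ at the largest index $i$ where they differ. The elements larger than $\sigma$ then come in consecutive, possibly empty, blocks $B_1(\sigma),\dots,B_m(\sigma)$, in this order, where
\[
B_i(\sigma)=\{\tau:\tau_i>\sigma_i\text{ and }\tau_j=\sigma_j\text{ for all }j>i\}.
\]

For $b\in\{0,1\}$, let $x^b$ be the state vector that equals $1$ on $\cP_b$ and $0$ elsewhere. A transcript is \emph{nominal of type $b$} if it comes from a fault-free run that starts at $x^b$. Since $x^0$ and $x^1$ have the same sum, perfect privacy hides the type from every $\cC_\sigma$.

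A \emph{ladder at $\sigma$} is a family of transcripts $\pi^{s,i}$, for $s\in\{0,1\}$ and $0\le i\le m$, of fault-free runs in which all agents outside $\cP$ have state $0$, such that:
\begin{enumerate}
\item[(L1)] $\pi^{0,0}$ and $\pi^{1,0}$ are nominal of opposite types and agree on $\cN[\cC_\sigma]$;
\item[(L2)] for $i\ge1$, $\pi^{s,i-1}$ and $\pi^{s,i}$ agree at each agent that is heard by all $\cC_\tau$ with $\tau\in B_i(\sigma)$;
\item[(L3)] $\pi^{0,m}=\pi^{1,m}$.
\end{enumerate}
If $B_i(\sigma)$ is empty, (L2) says that $\pi^{s,i-1}=\pi^{s,i}$.

\begin{lemma}\label{lem:attack}
Suppose that a protocol has a ladder at $\sigma$. Then it has two runs with faulty set $\cF_\sigma$ such that all protected agents have state $1$ in the first and state $0$ in the second, all other non-faulty agents have state $0$, and some non-faulty agent has the same view in both. Consequently, the protocol is not $\alpha$-accurate.
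\end{lemma}

\begin{proof}
The definition of a ladder is symmetric in the sides, so assume that $\pi^{s,0}$ has type $s$. Assign to the agents outside $\cF_\sigma$ the runs behind the following transcripts:
\begin{align*}
\cP_s\text{ and all }\bar\ell_{s,i,d}&\ \longmapsto\ \pi^{s,0},\\
\text{all }\ell_{s,i,d},\text{ and }v_{s,i,c}\text{ with }c>\sigma_i&\ \longmapsto\ \pi^{s,i-1},\\
h_{s,i},\text{ and }v_{s,i,c}\text{ with }c<\sigma_i&\ \longmapsto\ \pi^{s,i}.
\end{align*}
By (L3), the hub $h_{0,m}=h_{1,m}$ receives a single transcript. Every beacon has a non-faulty end. Choose one, and assign its run to the beacon and to its witnesses. We check the hypothesis of Lemma~\ref{lem:splice} for each agent $w$. For a beacon, it suffices to compare its listeners and its non-faulty ends.

\emph{Core agents and guards.} These are heard by every $\cC_\tau$. By (L1) and (L2), their broadcasts are the same throughout the ladder.

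\emph{Protected agents that are not ports.} Such an agent of $\cP_s$ is heard only within $\cP_s$, where all agents have the same run.

\emph{Chain and spare beacons.} These have no listeners. Either one end is faulty, or both ends have the same transcript.

\emph{Entry beacon $(s,i,c)$.} Its listeners and its end $h_{s,i-1}$ have $\pi^{s,i-1}$. The other end has the same transcript or is faulty, unless $c\le\sigma_i$. In that case it has $\pi^{s,i}$. But then each $\tau\in B_i(\sigma)$ has $\tau_i>c$, so $\cC_\tau$ hears the beacon, and (L2) applies.

\emph{Tap $(t,s,i,c)$.} Its listeners and its port have $\pi^{t,0}$. If $c=\sigma_i$, the other end is faulty. Otherwise $\cC_\sigma$ hears the tap, so $\pi^{t,0}$ and $\pi^{s,0}$ agree on it. For $j<i$, each $\tau\in B_j(\sigma)$ has $\tau_i=\sigma_i\ne c$, so $\cC_\tau$ also hears it. Hence $\pi^{s,0},\dots,\pi^{s,i-1}$ agree on it, which settles the case $c>\sigma_i$. If $c<\sigma_i$, then each $\tau\in B_i(\sigma)$ has $\tau_i\ne c$ as well, and the agreement extends to $\pi^{s,i}$.

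Lemma~\ref{lem:splice} now gives a run in which each $\cP_s$ has its states from $x^s$, so all protected agents have state $1$. Exchanging the two sides of the ladder gives a run in which they all have state $0$.

The listener $o=\bar\ell_{0,1,\sigma_1}$ is assigned $\pi^{0,0}$ in the first run and $\pi^{1,0}$ in the second. It has state $0$, and by (L1) it hears the same broadcasts in both. We may therefore give it the same noise in both, so that its output is the same. The non-faulty averages are $|\cP|/(n-f)\ge2\alpha$ and $0$. The output is at distance at least $\alpha$ from one of them.
\end{proof}

\begin{remark}
The faulty agents belong to the core, so they merely replay their broadcasts from a fault-free run. Their signals thus converge whenever fault-free signals do, as the fault model of~\cite{RSTP} requires. Moreover, $\cF_\sigma$ and $\cC_\sigma$ avoid $\cP$. The lower bounds below therefore hold even if the protected agents are known to be neither faulty nor curious.
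\end{remark}

\subsection{Main result}

The next lemma shows that avoiding ladders is expensive. We resample a run once for each coalition, keeping what that coalition hears. The final transcript turns out to remember the type chosen at every step.

\begin{lemma}\label{lem:entropy}
Let $(b,\Pi)$ have a distribution $\nu$ on countably many pairs, each consisting of a type and a nominal transcript of that type. If no ladder can be formed from pairs in the support of $\nu$, then
\begin{equation}\label{eq:entropy}
H(\Pi)\ge\sum_{\sigma\in[q]^m}H\bigl(b\mid\Pi_{\cN[\cC_\sigma]}\bigr).
\end{equation}
\end{lemma}

\begin{proof}
We may assume that $H(\Pi)<\infty$. List $[q]^m$ as $\sigma(1)<\dots<\sigma(M)$, and define a Markov chain $E_k=(b_k,\Pi_k)$ as follows. Draw $E_0$ from $\nu$. Given $E_{k-1}$, let $W_k$ be the restriction of $\Pi_{k-1}$ to $\cN[\cC_{\sigma(k)}]$, and draw $E_k$ from $\nu$ conditioned on this restriction. Each $E_k$ has distribution $\nu$, and $W_k$ is a function of $E_k$ as well as of $E_{k-1}$.

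We claim that $W_k$ and $\Pi_M$ determine $b_k$. Otherwise, there are two trajectories of positive probability, indexed by $s\in\{0,1\}$, with equal $W_k$, equal $\Pi_M$ and different $b_k$. Put $\sigma=\sigma(k)$, and let $\pi^{s,i}$ be the transcript of trajectory $s$ at time
\[
k+|B_1(\sigma)|+\dots+|B_i(\sigma)|.
\]
This time is $k$ for $i=0$ and $M$ for $i=m$, so (L1) and (L3) hold. The step for $\tau$ preserves all broadcasts heard by $\cC_\tau$, so (L2) holds too. We have found a ladder, a contradiction.

Let $I$ denote mutual information. Since $E_{k-1}$ and $\Pi_M$ are independent given $W_k$, the data processing inequality and the claim give
\begin{align*}
I(E_k;\Pi_M)&=I(W_k;\Pi_M)+I(E_k;\Pi_M\mid W_k)\\
&\ge I(E_{k-1};\Pi_M)+I(b_k;\Pi_M\mid W_k)\\
&=I(E_{k-1};\Pi_M)+H(b_k\mid W_k).
\end{align*}
Sum over $k=1,\dots,M$, and use $I(E_M;\Pi_M)=H(\Pi)$.
\end{proof}

Bits do not measure the cost of real-valued messages, so we also count noise samples. Call a protocol \emph{linear with $D$ noise samples} if its rules are defined for all real states, its noises together range over $\mathbb R^D$, and its fault-free transcript is a linear function of $(x,\eta)\in\mathbb R^n\times\mathbb R^D$. Its outputs, and its reactions to detected faults, may be arbitrary.

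\begin{theorem}[Cost of guaranteed accuracy]\label{th:main}
Consider the network of Section~\ref{sec:network}, with $M=q^{f/4}$ and $\alpha=(1-\varepsilon)/2$. Every $\alpha$-accurate protocol on it has the following properties.
\begin{enumerate}
\item[(a)] Suppose that there are countably many nominal transcripts. Let $b$ be a uniform bit and $\Pi$ the fault-free transcript from $x^b$. Then~\eqref{eq:entropy} holds. In particular, perfect privacy implies $H(\Pi)\ge M$.
\item[(b)] Suppose that, for every nominal transcript of either type and every $\sigma$, some nominal transcript of the other type agrees with it on $\cN[\cC_\sigma]$. Then there are at least $2^M$ nominal transcripts.
\item[(c)] Suppose that the protocol is linear with $D$ noise samples and that, for every $\sigma$, some two nominal transcripts of opposite types agree on $\cN[\cC_\sigma]$. Then the fault-free transcripts span a space of dimension at least $M$, and $D\ge M-1$.
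\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:attack}, there is no ladder. Part (a) follows from Lemma~\ref{lem:entropy}, since perfect privacy makes each summand equal to $1$.

For (b), we use a count resembling the cube-doubling argument of Babai and Szemer\'edi~\cite{BS}. For each $\tau$, choose a map $T_\tau$ on pairs (type, nominal transcript of that type) that changes the type and preserves the broadcasts heard by $\cC_\tau$. Fix a starting pair. For each $J\subseteq[q]^m$, apply to it the maps $T_\tau$ with $\tau\in J$, in increasing order. Suppose that two distinct sets $J_0,J_1$ lead to the same transcript, and let $\sigma$ be the least element of their symmetric difference. The two trajectories coincide before $\sigma$, and exactly one of them applies $T_\sigma$. Their transcripts just after $\sigma$ and after each block $B_i(\sigma)$ form a ladder, as in Lemma~\ref{lem:entropy}. Hence the $2^M$ sets lead to distinct transcripts.

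For (c), choose nominal transcripts $\rho^\tau$ of type $0$ and $\rho^\tau+\Delta^\tau$ of type $1$, with $\Delta^\tau$ zero on $\cN[\cC_\tau]$. If the $\Delta^\tau$ were linearly dependent, we could write $\Delta^\sigma=\sum_{\tau>\sigma}\lambda_\tau\Delta^\tau$ for some $\sigma$. By linearity,
\[
\pi^{0,i}=\rho^\sigma+\sum_{j=1}^{i}\ \sum_{\tau\in B_j(\sigma)}\lambda_\tau\Delta^\tau,
\qquad
\pi^{1,i}=\rho^\sigma+\Delta^\sigma
\]
would be fault-free transcripts with zero states outside $\cP$, and they would form a ladder. So the $M$ vectors $\Delta^\tau$ are independent. They lie in the image of $\operatorname{span}(x^1-x^0)\times\mathbb R^D$, whence $M\le D+1$.
\end{proof}

\begin{remark}
Like the observability-based privacy of~\cite{RSTP}, the hypotheses in (b) and (c) only ask that a coalition be left in some doubt. Here the doubt concerns which half of $\cP$ holds the ones. It is not implied by the unobservability of each individual state.
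\end{remark}

Next, we allow the accuracy guarantee to fail with a small probability.

\begin{theorem}[Cost with a failure probability]\label{th:delta}
On the same network, consider a protocol that costs at most $\beta$ bits. Suppose that, in a fault-free run of uniform type, no $\cC_\sigma$ can guess the type with probability above $3/4$. Suppose also that, for all initial states and whenever $f$ faulty agents broadcast fixed sequences, each non-faulty agent has error at least $\alpha$ with probability at most $\delta>0$. Then
\[
\beta\ge\min\left\{\frac M4,\ \frac{\log(1/\delta)-1}{f/2+2}-3\right\}.
\]
\end{theorem}

\begin{proof}
Put $\theta=2^{-\beta-3}$, and call $(b,\pi)$ \emph{heavy} if $\Pr[\Pi=\pi\mid b]\ge\theta$. The other pairs have total probability at most $1/8$. Let $\nu$ be the distribution of $(b,\Pi)$ conditioned on being heavy. Under $\nu$, each guess of $b$ from $\Pi_{\cN[\cC_\sigma]}$ is wrong with probability at least $1/8$. The binary entropy of $r$ is at least $2\min\{r,1-r\}$, so each summand in~\eqref{eq:entropy} is at least $1/4$. If the heavy pairs form no ladder, Lemma~\ref{lem:entropy} gives $\beta\ge M/4$.

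Otherwise, apply Lemma~\ref{lem:attack} to a ladder of heavy pairs. For fixed states and a fixed transcript, \eqref{eq:rule} restricts each noise $\eta_u$ separately. Thus $\Pr[\Pi=\pi\mid b]$ is a product with one factor for each agent, and for a heavy pair every subproduct is at least $\theta$. In each of the two attacks, the probability of the spliced transcript is a product of at most $2m+2$ such subproducts. It is therefore at least $\theta^{2m+2}$.

Conditioned on the spliced transcript, the noise of the listener $o$ is restricted to the same set in both attacks, so its output has the same distribution. In one of the attacks, it has error at least $\alpha$ with conditional probability at least $1/2$. Hence $\delta\ge\theta^{2m+2}/2$, which rearranges to the second bound.
\end{proof}

\subsection{A protocol for every solvable network}\label{sec:upper}

We now return to an arbitrary network and an arbitrary $f\ge1$. Under (A1), an agent can \emph{post} a value as follows. It broadcasts the value, which is then forwarded to each non-neighbor along $2f+1$ fixed paths with disjoint interiors. The recipient takes the majority. At least $f+1$ paths have no faulty interior agent, so all non-faulty agents obtain the value that was broadcast, even if its sender is faulty. Missing or malformed messages are read as zero. A post costs polynomially many bits for each bit posted.

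Algorithm~\ref{alg:key} gives two protected agents a secret key in a finite field $\F$. As in~\cite{RSTP}, it runs one computation for each set of excluded agents. Here all the computations carry the same value, so comparing them reveals nothing. Zero-sum masks~\cite{GKC} and the elimination of identified liars~\cite{DDWY,HMP} are standard devices.

\begin{algorithm}[ht]
\caption{\textsc{Shared\_Key}$(a,a')$}\label{alg:key}
\small
\begin{algorithmic}[1]
\STATE $\cL\gets\emptyset$.
\STATE Agent $a$ draws a fresh uniform key $\kappa\in\F$.\label{step:start}
\FOR{each $\cS$ with $\cL\subseteq\cS\subseteq\cV\setminus\{a,a'\}$ and $|\cS|\le f$}
\STATE Each $w\in\cV$ broadcasts a fresh uniform vector $(r^\cS_{w,u})_{u\in\cN[w]\setminus\cS}$ with sum zero. The last entry is omitted and inferred, so the sum is zero even if $w$ is faulty.
\STATE Each $u\notin\cS$ computes $\mu_u^\cS=\sum_{w\in\cN[u]}r^\cS_{w,u}$.
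\STATE Agent $a$ posts $\kappa+\mu_a^\cS$, and each $u\notin\cS\cup\{a,a'\}$ posts $\mu_u^\cS$.\label{step:post}
\STATE Agent $a'$ adds $\mu_{a'}^\cS$ to the sum of these posts and obtains $\kappa^\cS$.
\ENDFOR
\STATE Agent $a'$ posts whether all $\kappa^\cS$ are equal. If it posts yes, stop; its key is their value.
\STATE Each agent posts all vectors $r$ that it heard in this trial. The vectors of each $w$ are recovered by majority over $\cN[w]$.
\STATE Add to $\cL$ each $u\notin\{a,a'\}$ that made a wrong post in step~\ref{step:post}. If there is one, go to step~\ref{step:start}. Otherwise stop with both keys equal to $0$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:key}
Let $(\cG,\cP)$ be admissible, and let a coalition $\cC$ with $|\cC|\le f$ follow any strategy. Run Algorithm~\ref{alg:key}, with independent noise, for every ordered pair of protected agents. Each instance stops within $f+1$ trials. Each pair disjoint from $\cC$ obtains equal keys. These keys are uniform, mutually independent, and jointly independent of the view of $\cC$ and the remaining keys.
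\end{lemma}

\begin{proof}
The majorities are correct because $|\cN[w]|\ge2f+2$. Hence $\cL\subseteq\cC$ at all times. Members of $\cL$ make no posts in step~\ref{step:post}, so each repetition enlarges $\cL$. This bounds the number of trials.

Let $a,a'\notin\cC$. Since $\sum_{u\notin\cS}\mu_u^\cS=0$, we have $\kappa^\cS=\kappa$ whenever the posts for $\cS$ are correct. This is always the case for $\cS=\cC$, which is one of the sets tried. So if $a'$ accepts, its key is $\kappa$, and if it rejects, a wrong post is found. The instance therefore ends with acceptance.

Fix the noise of $\cC$ and an element $\gamma\in\F$. For each $\cS$, use (A2) to fix a $(\cC,\cS)$-link $a=u_0,\dots,u_l=a'$, with associated agents $w_1,\dots,w_l$. In the accepting trial, add $\gamma$ to $\kappa$. For all $\cS$ and $j$, subtract $\gamma$ from $r^\cS_{w_j,u_{j-1}}$ and add $\gamma$ to $r^\cS_{w_j,u_j}$. The vectors still have sum zero, and $\cC$ hears none of the changed ones. The mask $\mu_a^\cS$ decreases by $\gamma$, the mask $\mu_{a'}^\cS$ increases by $\gamma$, and all other masks stay fixed. By induction on time, all posts and the view of $\cC$ are unchanged. In particular, $a'$ accepts again, since every $\kappa^\cS$ increases by $\gamma$.

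Regard the noise for all $f+1$ possible trials as drawn in advance. The change just described is a bijection of this finite uniform space, with inverse given by $-\gamma$. It shifts one key and fixes the view and every other key. The claim follows.
\end{proof}

We also use the theorem of Ben-Or, Goldwasser and Wigderson~\cite{BGW}, proved in full in~\cite{AL}. More than $3f$ parties, with private pairwise channels and a broadcast channel, can evaluate any circuit with perfect security against $f$ faulty parties. The communication is polynomial in the number of parties and the size of the circuit. Perfect security means that the faulty parties' view and the other parties' outputs can be simulated exactly when the faulty parties only choose their own inputs and receive the result.

\begin{theorem}[Solvability and cost]\label{th:upper}
Let $f\ge1$ and $|\cP|>3f$. An exact and perfectly private protocol exists if and only if $(\cG,\cP)$ is admissible. In that case:
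\begin{enumerate}
\item[(a)] there is such a protocol of cost $n^f\operatorname{poly}(n,\log K)$;
\item[(b)] for each $0<\delta<1$, there is a protocol of cost $\operatorname{poly}(n,\log K,\log(1/\delta))$ such that, against every strategy, the outputs agree and satisfy~\eqref{eq:exact} with probability at least $1-\delta$, and the two distributions in goal (iii) are within total variation distance $\delta$. If all agents obey the rules, both guarantees hold without error.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Necessity.} Suppose that (A2) fails for $\cC,\cS$ and agents $a,a'$. Consider the state vector whose only nonzero entry is $x_a=1$, and the one whose only nonzero entry is $x_{a'}=1$. By privacy, they have fault-free runs that agree on $\cN[\cC]$. Assign the first run to the agents linked to $a$, and the second to the other agents outside $\cS$. If $w\notin\cN[\cC]$, all agents of $\cN[w]\setminus\cS$ receive the same run, so Lemma~\ref{lem:splice} applies. In the resulting run, $a$ outputs $1/n$ while the non-faulty states add up to $2$. This contradicts~\eqref{eq:exact}.

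Suppose that (A1) fails. Since $n\ge2f+2$, some agents $u,u'$ are separated by the union of disjoint sets $\cF_0,\cF_1$, each of size at most $f$. Following~\cite{FLM}, replace the component of $u$ by two copies $U_0,U_1$. Both copies hear their neighbors in $\cF_0\cup\cF_1$, while $\cF_j$ hears only the copy $U_j$. Give state $1$ to $\cF_1$ and to the copy of $u$ in $U_1$, give state $0$ to all others, and let everyone obey~\eqref{eq:rule}. Keeping only $U_j$ yields a run on $\cG$ with faulty set $\cF_{1-j}$. Agent $u'$ has the same output $y$ in both runs, and~\eqref{eq:exact} demands both $ny\le|\cF_1|$ and $ny\ge|\cF_1|+1$.

\emph{Part (a).} First run Algorithm~\ref{alg:key} for all ordered pairs of protected agents. These agents then evaluate the sum of their states by the protocol of~\cite{BGW}, with a circuit that replaces invalid inputs by $0$. Posts serve as the broadcast channel. Private messages are posted after encryption with unused bits of the corresponding key, and we take $\F$ of characteristic two and large enough to supply these bits. Finally, the protected agents post the result, which everyone decodes by majority, and the other agents post their states. Each agent adds these values, replacing invalid states by $0$, and divides by $n$.

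Give the coalition, in addition, the keys of all pairs that meet it. By Lemma~\ref{lem:key}, the other keys are one-time pads, so the theorem of~\cite{BGW} applies. The view then depends on the states in $\cP\setminus\cC$ only through their sum, and~\eqref{eq:exact} holds with probability one. The noise is finite and uniform, so every run has positive probability under the strategy that replays its faulty broadcasts. Hence~\eqref{eq:exact} holds in every run. Each trial uses at most $n^f$ sets $\cS$, which gives the cost after padding to a fixed schedule.

\emph{Part (b).} In Algorithm~\ref{alg:key}, use only $\cS=\cL$, and take $\kappa=(\kappa_1,\kappa_2)$ and the masks in $\F^2$. After step~\ref{step:post}, agent $a$ posts a fresh uniform $\rho\in\F$ and the value $\rho\kappa_1+\kappa_2$. Agent $a'$ accepts if its copy of $\kappa$ gives the same value, and the key is $\kappa_1$. This is a standard authentication check, of the kind used in~\cite{FW}.

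Let $a,a'\notin\cC$. A rejection still exposes a wrong post. The error in the copy is fixed before $\rho$ is posted, so a wrong key is accepted with probability at most $1/|\F|$ in each trial. Take $|\F|\ge n^2(f+1)/\delta$. Then the event that some such pair accepts a wrong key has probability at most $\delta$, and it is impossible if all agents obey the rules. The shift in Lemma~\ref{lem:key}, now by $(\gamma,-\rho\gamma)$, preserves both the view and this event. The event also does not depend on the states outside $\cC$. Conditioned on its complement, the argument for (a) applies unchanged.
\end{proof}

\begin{corollary}[Cost of combining the three properties]\label{cor:cost}
Fix $K$. The network of Section~\ref{sec:network} has an exact and perfectly private protocol. The least cost of such a protocol lies between $q^{f/4}$ and $n^{f+O(1)}$ bits, and for $q\ge f$ it is at least $(\varepsilon n/225)^{f/16}$. A cost of $n^{O(1)}$ bits, with an exponent independent of $f$, suffices in each of the following cases: privacy is not required; the coalitions are curious but no agent is faulty; or the guarantees are relaxed as in Theorem~\ref{th:upper}(b) with $\delta=2^{-n}$.
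\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:admissible}, Theorem~\ref{th:main}(a) and Theorem~\ref{th:upper}, noting that $f/n<\alpha$. For $q\ge f$, \eqref{eq:size} gives $q^4\ge\varepsilon n/225$. Without privacy, every agent simply posts its state.
\end{proof}

\begin{remark}
For $f\ge8$, no further agent of our network can be protected. Indeed, for each $u\notin\cP$ there is a coalition $\cC\not\ni u$ of at most six agents with $\cN[u]\subseteq\cN[\cC]$, so (A2) fails for $\cP\cup\{u\}$ already with $\cS=\emptyset$. To find $\cC$, note that a witness hears the whole core and its own beacon. A beacon, witness, spare or relay, or the hub $h_{0,m}$, hears at most five beacons. Of the beacons heard by any other hub $h_{s,i}$, the listener $\ell_{s,i+1,q}$ hears all but three. For a listener of level $i$ and index $c$, take the four listeners of that level with index $c-1$, or index $2$ if $c=1$. They hear all but at most two of its beacons. In each case, add one witness for every beacon not yet heard.
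\end{remark}

\section{Illustrative Examples}\label{sec:examples}

\subsection{Example I: comparing subnetworks reveals the states}

The protocol of~\cite{RSTP} uses few noise samples, so it is worth seeing why it does not contradict Theorem~\ref{th:main}. Take $f=1$ and the five-agent network of that paper, which is the cycle $1,2,5,4,3$ with the chord $\{2,4\}$. Let no agent be faulty, and let $x=(0.6,\,0.4,\,0.65,\,0.1,\,0.8)$. By Lemma~2 of~\cite{RSTP}, the entry of agent $5$ that excludes nobody converges to $0.51$, and the entry that excludes agent $3$ converges to $0.475$. Agent $5$ computes
\[
5\cdot0.51-4\cdot0.475=0.65=x_3,
\]
and recovers the other states in the same way. Privacy within each subnetwork thus does not imply privacy of their union, contrary to Corollary~1 of~\cite{RSTP}.

\subsection{Example II: the smallest ladder and a large instance}

Let $m=1$ and $q=2$, so that there are two coalitions $\cC_1$ and $\cC_2$. A ladder at $1$ exists exactly when two nominal transcripts of opposite types agree on $\cN[\cC_1]\cup\cN[\cC_2]$. Accuracy therefore forces the two coalitions together to determine the type, while perfect privacy forbids either to learn anything about it alone. This takes $M=2$ bits. Each further level multiplies $M$ by $q$, while the network grows only polynomially with the number of levels.

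For $f=q=400$ and $\varepsilon=1/2$, the network has fewer than $1.2\cdot10^{13}$ agents. A perfectly private protocol whose error is always below $1/4$ costs more than $10^{260}$ bits. We have not optimized the size of the network, and the result should be read as an asymptotic one.

\section{Conclusions}

Privacy, resilience and guaranteed accuracy can be compatible on a broadcast network and yet be exponentially more expensive together than in pairs. On the networks constructed here, with $q\ge f$ and fixed $\varepsilon$ and $K$, their joint cost is $n^{\Theta(f)}$ bits. A cost of the order proposed by Ramos et al.\ is therefore necessary in the worst case, up to the constant in the exponent. A designer can avoid it by accepting a small failure probability or by providing private links.

The lower bounds concern information-theoretic privacy. They count bits, or noise samples of linear protocols, and do not limit nonlinear protocols that exchange real numbers of unbounded precision. Two questions remain open: the best constant in the exponent, which lies between $1/4$ and $1$, and whether an exponential cost is also necessary on some networks where every agent can be protected.

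\end{document}
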